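# Rank and Border Rank of Pairwise Interaction Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise interaction tensors have been proposed as a tractable substitute for general tensors, whose rank is NP-hard to compute. In this paper, we ask what the rank of a pairwise interaction tensor is. For every such three-way tensor, real or complex, we give closed formulas that determine its rank within an additive 3 and its border rank within an additive 2. Both are evaluated by Gaussian elimination. Both are exact whenever each main effect lies outside the span of the interactions. For size $n\times n\times n$, the generic rank is $9n/4+O(1)$, the maximal rank is $7n/3+O(1)$, and the generic border rank is $3n/2+O(1)$. We also obtain the exact rank and border rank of the big Coppersmith–Winograd tensor of any nondegenerate bilinear form. In addition, we prove that the small skew Coppersmith–Winograd tensor has border rank $3q/2+2$ for every even $q$, extending a result of Conner, Huang and Landsberg for $q\le 10$.

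## 1 Introduction

The rank $\mathbf R(\mathcal T)$ of a tensor is the least number of rank-one tensors that sum to $\mathcal T$. Its border rank $\underline{\mathbf R}(\mathcal T)$ is the least number needed to approximate it arbitrarily well. Computing the rank is NP-hard [8, 9], and few large families of tensors have a rank formula that covers all their members.

This hardness led Chen, Lyu, King and Xu [3] to study the *pairwise interaction tensors* of Rendle and Schmidt-Thieme [15]. These are the tensors $\mathcal T=\mathrm{Pair}(A,B,C)$ with entries

$$T_{ijk}=A_{ij}+B_{jk}+C_{ki},\qquad (i,j,k)\in[n_1]\times[n_2]\times[n_3]. \tag{1}$$

They showed that, for incoherent low-rank matrices, such a tensor can be completed by convex programming. Their work leaves aside the quantity that motivated it. Does rank also become tractable on this class?

Expanding the three matrices separately gives $\mathbf R(\mathcal T)\le\operatorname{rank}A+\operatorname{rank}B+\operatorname{rank}C$. However, this bound can be far from the truth. Up to a change of bases, the class contains the small Coppersmith–Winograd tensor [7]. There the bound is $3q$, while the rank is $2q+1$ and the border rank is $q+2$ for $q\geq 2$.

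In this paper, we answer the question up to an absolute additive constant, with no assumption on the matrices. Under a mild condition on the main effects, we answer it exactly.

In the proof, we use a theorem of Lovitz and Petrov [13] to show that all savings over the separate expansion come from one identity, which trades three matrix terms for two tensor terms. The main difficulty is to count how often this identity can be applied. This is the problem of finding the largest simultaneously diagonal restriction of three bilinear forms, and we solve it by an exact min–max theorem. Border rank is governed by a different structure, a triple of Lagrangian subspaces.

## 2 Ranks of pairwise interaction tensors

In this section, we first separate interactions from main effects and describe the two building blocks of a decomposition. Then we count the blocks that are needed and state our results on rank and border rank. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. From now on, $i$ and $k$ index modes and are read modulo 3.

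**Interactions and main effects.** Split each $\mathbb F^{n_i}$ into the multiples of $\mathbf 1$ and the vectors with sum zero. A pairwise interaction tensor then has a unique expression

$$\mathcal T=\mathrm{Pair}(A_1,A_2,A_3)+f_1\otimes\mathbf 1\otimes\mathbf 1+\mathbf 1\otimes f_2\otimes\mathbf 1+\mathbf 1\otimes\mathbf 1\otimes f_3+c\,\mathbf 1\otimes\mathbf 1\otimes\mathbf 1, \tag{2}$$

where each $f_i$, and each row and column of $A_i\in\mathbb F^{n_i\times n_{i+1}}$, has sum zero. We call $\mathbf A=(A_1,A_2,A_3)$ the *interaction triple* and put $r(\mathbf A)=\sum_i\operatorname{rank}A_i$.

The main effect $f_i$ is *free* if $f_i\notin\operatorname{col}A_i+\operatorname{row}A_{i-1}$. In the low-rank regime $\operatorname{rank}A_{i-1}+\operatorname{rank}A_i\le n_i-2$, almost every $f_i$ is free.

**Edges and triangles.** An *edge* is a triple with one matrix of rank at most one and two zero matrices. A *triangle* is a triple $(c_1u_1u_2^T,\ c_2u_2u_3^T,\ c_3u_3u_1^T)$ with nonzero scalars $c_i$. The tensor of a triangle equals

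$$(c_2\mathbf 1+u_1)\otimes(c_3\mathbf 1+u_2)\otimes(c_1\mathbf 1+u_3)-u_1\otimes u_2\otimes u_3, \tag{3}$$

up to terms with $\mathbf 1$ in at least two factors. We therefore define

$$\rho(\mathbf A)=\min\{a+2b:\ \mathbf A\text{ is a sum of }a\text{ edges and }b\text{ triangles}\}.$$

**Counting triangles: the inverse system.** A *system* $\Phi$ consists of finite-dimensional spaces $X_1,X_2,X_3$ and bilinear forms $g_i:X_i\times X_{i+1}\to\mathbb F$. A *diagonal family* of size $b$ consists of vectors $u_i^s\in X_i$, $s\in[b]$, such that for every $i$,

$$g_i(u_i^s,u_{i+1}^t)\ne0\iff s=t.$$

Let $Q(\Phi)$ be the largest size of a diagonal family.

A triple $\mathbf A$ is itself a system, with forms $x^TA_iy$. It also has an *inverse system* $\mathbf A^\vee$, given by

$$X_i=\operatorname{col}A_i\cap\operatorname{row}A_{i-1},\qquad g_i(A_i\eta,\ A_i^T\xi)=\xi^TA_i\eta.$$

The last value does not depend on the preimages $\eta$ and $\xi$.

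**Proposition 1.** *Every triple satisfies $\rho(\mathbf A)=r(\mathbf A)-Q(\mathbf A^\vee)$.*

**Counting triangles: the obstructions.** For a system $\Phi$, define forms on $X=X_1\oplus X_2\oplus X_3$ by

$$G(x,y)=\sum_i g_i(x_i,y_{i+1}),\qquad K=G-G^T,\qquad S=G+G^T.$$

Let $N=\ker K$. Let $\mu$ be the restriction of $G/3$ to $N$, and define $\pi_k:N\to X_k^*$ by $\pi_kx=g_{k-1}(x_{k-1},\cdot)$. We use the invariants

$$\gamma_k=\operatorname{rank}g_k,\quad \kappa=\tfrac12\operatorname{rank}K,\quad \sigma=\operatorname{rank}S,\quad \tau=2\kappa+\operatorname{rank}\mu,\quad \nu_k=\kappa+\operatorname{rank}\pi_k.$$

**Proposition 2.** *Every system satisfies*

$$Q(\Phi)=\Big\lfloor\min\Big\{\gamma_1,\ \gamma_2,\ \gamma_3,\ \frac\sigma3,\ \frac\tau3,\ \frac{\nu_1}2,\ \frac{\nu_2}2,\ \frac{\nu_3}2\Big\}\Big\rfloor. \tag{4}$$

**Rank.** Our first main result shows that no decomposition improves on edges and triangles, except in its handling of the main effects.

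**Theorem 1.** *Let $\mathcal T$ be as in Eq. (2), and let $\phi\in\{0,1,2,3\}$ be its number of free main effects. Let $\rho=r(\mathbf A)-Q(\mathbf A^\vee)$, with $Q$ given by Eq. (4). Then*

$$\rho+\phi\le\mathbf R(\mathcal T)\le\rho+3.$$

**Border rank.** When limits are allowed, only the skew form of $\mathbf A$ itself matters.

**Theorem 2.** *Let $\mathcal T$ be as in Eq. (2), and let*

$$\kappa(\mathbf A)=\frac12\operatorname{rank}\begin{pmatrix}0&A_1&-A_3^T\\-A_1^T&0&A_2\\A_3&-A_2^T&0\end{pmatrix}.$$

*Then $\kappa(\mathbf A)\le\underline{\mathbf R}(\mathcal T)\le\kappa(\mathbf A)+2$. The upper bound is attained if all three main effects are free.*

No bounds that depend only on $\mathbf A$ can have uniformly narrower windows. Indeed, take three matrices of rank one with $\operatorname{col}A_i\ne\operatorname{row}A_{i-1}$ for all $i$, so that $\rho=\kappa(\mathbf A)=3$. If the $f_i$ and $c$ vanish, the rank and border rank are both 3. If the $f_i$ are free, they are 6 and 5.

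We also close the window in one case where the main effects vanish. Let $q\ge2$ be even. Let $\omega$ be a nondegenerate alternating form in coordinates $1,\dots,q$ of $\mathbb F^{q+1}$, whose remaining coordinate has index 0. The small skew Coppersmith–Winograd tensor [4] is the trilinear form

$$\mathcal T_q(x,y,z)=x_0\,\omega(y,z)+y_0\,\omega(z,x)+z_0\,\omega(x,y).$$

**Theorem 3.** *For every even $q\ge2$, we have $\underline{\mathbf R}(\mathcal T_q)=3q/2+2$.*

All proofs are in the supplementary material after the references.

**Related work.** Pairwise interaction tensors have been studied for recommendation [15], completion [3] and regression [14]. We know of no earlier formula for their rank. The closest analogue is the formula of Grigoriev, Ja'Ja' and Teichert for tensors with two slices (see [11]). Those tensors have two slices in the same direction, while ours are built from one slice in each direction.

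Particular members of the class have been studied in algebraic complexity. Landsberg and Michałek [12, Proposition 7.1] showed that the small and big Coppersmith–Winograd tensors have ranks $2q+1$ and $2q+3$. Versions twisted by a permutation or a bilinear form appear in [1, 5]. Conner, Gesmundo, Landsberg and Ventura [4] proved $\underline{\mathbf R}(\mathcal T_q)\ge q+3$. Conner, Huang and Landsberg [6, Theorem 1.2] proved the upper bound of Theorem 3 for all even $q$, and equality for $q\le10$.

Besides the splitting theorem [13], we borrow several tools. The upper bound in Theorem 2 ends with the identity of Coppersmith and Winograd [7]. The lower bound uses the alternating contraction with which Sivan [16] decomposes tensors and bounds their rank. Limits of spans, used for Theorem 3, are standard in border apolarity [2]. The symmetric form attached to three Lagrangians is the one behind the Maslov index [17]. Lemma 1 is a graded version of the regularizing decomposition of a bilinear form [10].

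## 3 Polynomial-time algorithm

The numbers $\rho$, $\phi$ and $\kappa(\mathbf A)$ are obtained from a bounded number of Gaussian eliminations. For rational input, this takes deterministic polynomial time. The values are the same over $\mathbb R$ and $\mathbb C$, so the real and complex ranks of a real pairwise interaction tensor differ by at most $3-\phi$.

The proofs also produce a decomposition. Call a system *$b$-admissible* if

$$\gamma_k\ge b,\qquad\sigma\ge3b,\qquad\tau\ge3b,\qquad\nu_k\ge2b\qquad(k=1,2,3). \tag{5}$$

To *cut* a system by a nonzero $\xi\in X_i^*$ is to replace $X_i$ by $\ker\xi$. We regard $\xi$ as a functional on $X$ that vanishes on the other two summands.

Start with $\Phi=\mathbf A^\vee$ and $b=Q(\Phi)$. While $b\ge2$, perform the applicable step.

**Step (1).** If $\mu\neq0$, choose $x\in N$ with $\mu(x,x)\ne0$. Record $(x_1,x_2,x_3)$, replace each $X_i$ by the kernel of $\pi_ix$, and decrease $b$ by one.

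**Step (2).** If $\mu=0$, draw for each $i$ a Gaussian element of $X_i^*$ and a Gaussian element of the annihilator of $N$ in $X_i^*$. Among these six functionals, cut by a nonzero one that keeps the system $b$-admissible.

By Lemma 2, Step (2) succeeds with probability one. When $b=1$, record three random vectors. The recorded vectors form a diagonal family. We subtract its triangles from $\mathbf A$ as in Eq. (9), expand the remainder into edges, and apply Eq. (3). Each step lowers $\dim X$, so polynomially many field operations give a decomposition with at most $\rho+3$ terms. It is a shortest decomposition when $\phi=3$.

## 4 Examples

**Coppersmith–Winograd tensors of a bilinear form.** For an invertible $q\times q$ matrix $M$, let

$$\begin{aligned}\mathrm{CW}_M={}&\sum_{s,t=1}^qM_{st}\,a_s\otimes b_t\otimes c_0+\sum_{s=1}^q(a_0\otimes b_s\otimes c_s+a_s\otimes b_0\otimes c_s)\\&+a_{q+1}\otimes b_0\otimes c_0+a_0\otimes b_{q+1}\otimes c_0+a_0\otimes b_0\otimes c_{q+1},\end{aligned}$$

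where $(a_s)$, $(b_s)$, $(c_s)$ are bases of $\mathbb F^{q+2}$. Put $m_\pm=\operatorname{rank}(M\pm M^T)$. Let $m_0$ be the rank of the form $u^TMv$ on $\ker(M-M^T)$.

**Corollary 1.** *We have $\underline{\mathbf R}(\mathrm{CW}_M)=q+2+m_-/2$ and*

$$\mathbf R(\mathrm{CW}_M)=2q+3+\Big\lceil\max\Big\{\frac{m_-}4,\ \frac{q-m_+}3,\ \frac{q-m_--m_0}3\Big\}\Big\rceil.$$

| $M$ | rank | border rank |
|---|---|---|
| symmetric (known [7, 12]) | $2q+3$ | $q+2$ |
| generic | $\lfloor(9q+2)/4\rfloor+3$ | $\lfloor3q/2\rfloor+2$ |
| skew-symmetric | $\lceil7q/3\rceil+3$ | $3q/2+2$ |

Table 1: Exact values for $\mathrm{CW}_M$.

**Generic and extremal tensors.** The last two rows of the table also describe the typical and the worst behavior of the whole class.

**Corollary 2.** *Consider pairwise interaction tensors of size $n\times n\times n$, and let $q=n-1\ge2$.*

1. *A generic one has $\rho=\lfloor(9q+2)/4\rfloor$ and $\kappa(\mathbf A)=\lfloor3q/2\rfloor$. For odd $n$, its border rank is exactly $(3n+1)/2$.*
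2. *All of them have $\rho\le\lceil7q/3\rceil$, and this is attained for even $q$. Hence the maximal rank is $7n/3+O(1)$.*

Thus a generic tensor of this class needs about 50% more components for an exact fit than for an arbitrarily good one. For every number of components from its border rank up to its rank minus one, a best approximation does not exist.

## 5 Conclusion

In this paper, we determined the rank and border rank of all three-way pairwise interaction tensors up to additive constants, and exactly when the main effects are free. We gave an algorithm that finds a decomposition within three terms of the shortest. We also settled the border rank of the small skew Coppersmith–Winograd tensors. We have not determined the exact values for all tensors with a main effect that is not free, and we have not treated tensors of higher order.

# Supplementary material

## A Proof of Proposition 2

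### A.1 Preliminaries

For $x\in X$, define functionals on $X_k$ by

$$\pi_k^+x=g_{k-1}(x_{k-1},\cdot),\qquad\pi_k^-x=g_k(\cdot,x_{k+1}).$$

On $X_k$, we have $K(x,\cdot)=\pi_k^+x-\pi_k^-x$ and $S(x,\cdot)=\pi_k^+x+\pi_k^-x$. In particular, $\pi_k=\pi_k^+=\pi_k^-$ on $N$. For $x,y\in N$, applying this alternately to $x$ and $y$ gives

$$g_1(x_1,y_2)=g_2(y_2,x_3)=g_3(x_3,y_1)=g_1(y_1,x_2)=g_2(x_2,y_3)=g_3(y_3,x_1).$$

Hence $\mu$ is symmetric, and

$$\mu(x,y)=(\pi_kx)(y_k)\qquad\text{for every }k. \tag{6}$$

If $\mu$ is nondegenerate, every $\pi_k$ is therefore injective. All our invariants are additive under direct sums.

**Regular systems.** A system is *regular* of size $q$ if all $X_i$ have dimension $q$ and all $g_i$ are nondegenerate. In suitable bases its matrices are $(M,I,I)$. Then

$$(\pi_1^+x,\pi_1^-x)=(x_3,Mx_2),\quad(\pi_2^+x,\pi_2^-x)=(M^Tx_1,x_3),\quad(\pi_3^+x,\pi_3^-x)=(x_2,x_1).$$

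Write $\hat u=(u,u,M^Tu)$. The functional $K(\hat u,\cdot)$ is supported on $X_1$, and

$$N=\{\hat u:(M-M^T)u=0\},\qquad\ker S=\{(u,-u,-M^Tu):(M+M^T)u=0\}. \tag{7}$$

Moreover, $\mu(\hat u,\hat v)=u^TMv$, and all $\pi_k$ are injective. In the notation of Section 4,

$$\gamma_k=q,\quad\kappa=q+\frac{m_-}2,\quad\sigma=2q+m_+,\quad\tau=2q+m_-+m_0,\quad\nu_k=2q-\frac{m_-}2. \tag{8}$$

A *unit* is a regular system of size one. It has $\dim N=1$, $\mu\ne0$, $\gamma_k=1$, $\sigma=\tau=3$ and $\nu_k=2$. A diagonal family of size $b$ spans a direct sum of $b$ units.

**Strings.** A *string* of length $j$ is a system with a basis $e_1,\dots,e_j$, where $e_s\in X_{i+s-1}$ for some fixed $i$, such that $G(e_s,e_{s+1})=1$ and all other values of $G$ on the basis vanish. Reading missing vectors as zero, we have

$$K(e_s,\cdot)=e_{s+1}^*-e_{s-1}^*,\qquad S(e_s,\cdot)=e_{s+1}^*+e_{s-1}^*.$$

For even $j$, both forms are nondegenerate. For odd $j$, the space $N$ is spanned by $y=e_1+e_3+\dots+e_j$, and $\ker S$ is spanned by $e_1-e_3+e_5-\cdots$. Here $\pi_ky$ is the sum of the $e_s^*$ with $s$ even and $e_s\in X_k$. It vanishes for some $k$ if $j\in\{1,3,5\}$.

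**Lemma 1.** *Every system is a direct sum of a regular system and strings.*

*Proof.* We induct on $\dim X$. If $G$ is nondegenerate, the system is regular. Otherwise some $X_i$ contains $v\ne0$ with $G(\cdot,v)=0$. If also $G(v,\cdot)=0$, a string of length one splits off.

If not, choose $w\in X_{i+1}$ with $G(v,w)=1$, and put $Y=\{y:G(v,y)=G(y,w)=0\}$. This is a graded complement of $\langle v,w\rangle$. The only link between the two spaces is the functional $\ell=G(w,\cdot)|_Y$, which is supported on $Y_{i+2}$. Decompose $Y$ by induction.

Suppose that $\ell$ is nonzero on the first vectors of two strings $(e_s)$ and $(e_s')$. Both then start in $Y_{i+2}$. If their lengths differ, name them so that the shorter is $(e'_s)$ when its length is odd, and $(e_s)$ when its length is even. Substitute

$$e_s\mapsto e_s+ce_s'\quad(s\text{ odd}),\qquad e'_s\mapsto e'_s-ce_s\quad(s\text{ even}).$$

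The only values of $G$ on $Y$ that could change are $G(e_s,e'_{s+1})$ for odd $s$ and $G(e'_s,e_{s+1})$ for even $s$. By our naming, each becomes $c-c=0$. A suitable $c$ makes $\ell(e_1)=0$.

Repeating this, we may assume that $\ell$ is nonzero on the first vector of at most one string $(e_s)$. Rescaling its odd and even vectors reciprocally gives $\ell(e_1)=1$. Put $\ell_0=e_1^*$, or $\ell_0=0$ if there is no such string.

The first vectors of the strings span the right radical of $G|_Y$, and $\ell-\ell_0$ vanishes on them. So $\ell-\ell_0=G(z,\cdot)|_Y$ for some $z\in Y_{i+1}$. Replace $w$ by $w-z$, and each $y\in Y$ by $y+G(y,z)v$. This turns $\ell$ into $\ell_0$ and changes no other value of $G$. Now $v,w$ either form a string or extend the string $(e_s)$. ∎

### A.2 The inequalities are necessary

Let $Y\subseteq X$ be spanned by a diagonal family of size $b$. Restricting to $Y$ gives $\gamma_k\ge b$ and $\sigma\ge3b$.

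The radical $N_Y$ of $K|_Y$ has dimension $b$, and $G/3$ is nondegenerate on it. Let $h_0=\dim(N\cap Y)$, and note that $N\cap Y\subseteq N_Y$. In the symplectic space $X/N$, the image of $Y$ has dimension $3b-h_0$ and a radical of dimension $b-h_0$. This radical lies in the orthogonal complement of the image, so $2\kappa\ge4b-2h_0$.

Restricting to $N\cap Y$ gives $\operatorname{rank}\pi_k\ge h_0$ and $\operatorname{rank}\mu\ge2h_0-b$. Hence $\nu_k\ge2b$ and $\tau\ge3b$.

### A.3 The inequalities are sufficient

We show by induction on $\dim X$ that a $b$-admissible system has a diagonal family of size $b$. The case $b=0$ is trivial. For $b=1$, three generic vectors suffice, since the three forms are nonzero.

Let $b\ge2$. If $\mu\ne0$, choose $x\in N$ with $\mu(x,x)\ne0$. By Eq. (6), the vectors $x_1,x_2,x_3$ span a unit. The kernels of the functionals $\pi_i^+x=\pi_i^-x$ form a complementary direct summand. By additivity, this summand is $(b-1)$-admissible, and induction applies. If $\mu=0$, the next lemma completes the induction.

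**Lemma 2.** *Let $\Phi$ be $b$-admissible, with $b\ge2$ and $\mu=0$. For some $i$, either a generic element of $X_i^*$ or a generic element of the annihilator of $N$ in $X_i^*$ gives a $b$-admissible cut.*

*Proof.* Write $d_i=\dim X_i$, $D=\dim X$, $h=\dim N$ and $Z_k=\ker\pi_k\subseteq N$. Primes refer to the cut by $\xi\in X_i^*$. We record four facts about cuts.

- **(F1)** The number $\gamma_{i+1}$ is unchanged. Each of $\gamma_{i-1},\gamma_i$ drops by at most one, and is unchanged if $\xi$ is nonzero on the radical of that form in $X_i$. So if $d_i>b$, a generic $\xi$ keeps every $\gamma_k'\ge b$.
- **(F2)** The number $\sigma$ drops by at most two. It is unchanged if $\xi$ is nonzero on $\ker S$.
- **(F3)** If $\xi(x)\ne0$ for some $x\in N$, then $\kappa'=\kappa$, $N'=N\cap\ker\xi$, $\tau'=\tau$ and $Z_k'=Z_k\cap\ker\xi$. For the last claim with $k=i$, note that $(\pi_iy)(x_i)=\mu(y,x)=0$ for $y\in N$. Thus $\pi_iy$ vanishes on $X_i'$ only if it vanishes on $X_i$.
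- **(F4)** If $\xi$ vanishes on $N$, then $\xi=K(x,\cdot)$ for some $x\notin N$. In this case $\kappa'=\kappa-1$ and $N'=N\oplus\mathbb Fx$.

We also use two facts about components, which follow from the definition of $\pi^\pm_k$.

- **(F5)** If $x$ lies in $N$ or in $\ker S$, and $x_c=0$, then $\pi_k^+x=\pi_k^-x=0$ for both $k\ne c$.
- **(F6)** If $\pi_k^+x=\pi_k^-x=0$, then changing the sign of $x_k$ exchanges the conditions $x\in N$ and $x\in\ker S$.

If some vector of $N$ has exactly one nonzero component, say in $X_i$, it spans a summand on which all forms vanish. A generic cut in $X_i$ removes this summand and changes no invariant. So we assume that every nonzero vector of $N$ has at least two nonzero components.

**Case 1: some $Z_{k_0}$ is nonzero.** We first find a mode $i$ such that every nonzero $Z_k$ contains a vector with nonzero $i$th component, and $Z_k\ne0$ for some $k\ne i$.

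If all nonzero vectors of $N$ have three nonzero components, any $i\ne k_0$ works. Otherwise, take $0\ne x\in N$ with $x_c=0$. Its other two components are nonzero, and $x\in Z_{c-1}\cap Z_{c+1}$ by (F5). Choose $i\ne c$ so that $Z_c$, if nonzero, contains a vector with nonzero $i$th component. This is possible because such a vector has at least two nonzero components.

Now take $x\in Z_k$ with $k\ne i$ and $x_i\ne0$. Then $x_i$ lies in the radical of $g_{i-1}$ or $g_i$, so $d_i>b$. By (F6), $\ker S$ also contains a vector with nonzero $i$th component.

By (F1)–(F3), a generic cut in $X_i$ keeps $\gamma'_k\ge b$. It preserves $\sigma$, $\tau$, and every $\nu_k$ with $Z_k\ne0$. If $Z_k=0$, then $\nu_k'=\kappa+h-1\ge\nu_{k_0}\ge2b$. This settles Case 1.

From now on, all $\pi_k$ are injective. By (F5) and (F6), every nonzero vector of $N$ or of $\ker S$ has three nonzero components. All $\nu_k$ equal $\nu=\kappa+h$, and

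$$\tau=D-h\ge3b,\qquad2\nu=D+h\ge4b.$$

**Case 2: $\nu>2b$.** Then $2D\ge7b+2$, so $D\ge3b+2$. Make a generic cut in a mode with $d_i>b$. By (F1), $\gamma_k'\ge b$.

If $\ker S\ne0$, then $\sigma'=\sigma$. Otherwise $\sigma'\ge D-2\ge3b$. If $h>0$, then (F3) gives $\tau'=\tau$ and $\nu_k'=\nu-1$. If $h=0$, then (F4) gives $\kappa'=\nu-1\ge2b$, which suffices for both $\tau'$ and $\nu_k'$.

**Case 3: $\nu=2b$.** Now $D=4b-h$ and $h\le b/2$. Decompose $\Phi$ by Lemma 1. Since the $\pi_k$ are injective, all odd strings have length at least 7.

Select an odd string if there is one, and otherwise a longest string, if any. Rotate the modes so that the selected string $(e_s)$ starts in $X_1$. Then $e_1$ is in the radical of $g_3$, so $d_1>b$. If there are no strings, then $d_1=D/3>b$ as well. Write the regular part as $(M,I,I)$, of size $q$.

Let $W=\{x:K(x,X_2\oplus X_3)=0\}$. As $x$ ranges over $W\setminus N$, the functional $\xi=K(x,\cdot)$ ranges over the nonzero elements of $X_1^*$ that vanish on $N$. This set is nonempty because $d_1>h$.

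By (F4), $\kappa'$ is constant on $W\setminus N$, and the spaces $X'$ and $N'$ vary algebraically with constant dimension. Each inequality in Eq. (5) is therefore a Zariski-open condition on $x$. It suffices to satisfy each one *separately*.

*The inequalities for $\gamma_k'$.* Only $\gamma_1=b$ or $\gamma_3=b$ needs attention. The form in question then has a nonzero radical vector $u\in X_1$. If $u$ were the first component of some $y\in N$, then $\pi_2y=0$ or $\pi_3y=0$, which is excluded. So some $\xi$ vanishes on $N$ but not on $u$, and (F1) applies.

*The other inequalities, when there is an odd string.* Take $x=e_2+e_4+e_6$, so that $\xi=e_7^*-e_1^*$. This is nonzero on $e_1-e_3+e_5-e_7+\cdots$, so $\sigma'=\sigma$.

The cut affects only the selected string. There the kernel of $K'$ is spanned by $x$ and $y=e_1+e_3+\cdots$, with $\mu'(y,y)=0$ and $\mu'(x,y)=1$. So $\mu'$ is nondegenerate on this plane. Hence $\tau'=\tau$. All $\pi_k'$ are injective by Eq. (6), so $\nu_k'=(\kappa-1)+(h+1)=\nu$.

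We may now assume that all strings are even. Then $N$ and $\ker S$ lie in the regular part and are given by Eq. (7). Put $N_1=\ker(M-M^T)$.

*The inequality for $\sigma'$.* Since $M$ is invertible, $N_1\cap\ker(M+M^T)=0$. So if $\ker S\ne0$, some $\xi$ vanishes on $N$ but not on $\ker S$, and $\sigma'=\sigma$.

If $\ker S=0$, then $\sigma'\ge4b-h-2$. This is at least $3b$ unless $(b,h)=(2,1)$. In that case $D=7$, which forces $q=1$ by parity. But a unit summand contradicts $\mu=0$.

*The inequality for $\tau'$.* If $h=0$, then $\tau'\ge4b-2\ge3b$. Otherwise, take $0\ne y\in N$, and choose $u$ in the regular part with $(\pi_1y)(u)\ne0$. Then $x=\hat u$ lies in $W$, and it is outside $N$ because $\mu=0$. We have $\mu'(y,y)=0$ and $\mu'(y,x)\ne0$. Hence $\operatorname{rank}\mu'\ge2$ and $\tau'\ge\tau$.

*The inequalities for $\nu_k'$.* We must make $\pi_k'$ injective. Suppose first that the selected string has length $j\ge4$. Take

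$$x=e_1+e_3+(e_2+e_4+\dots+e_j),\qquad\xi=e_4^*-e_1^*.$$

The cut affects only this string. There the kernel of $K'$ is $\mathbb Fx$, and $\mu'(x,x)=G(x,x)/3=1$. So all $\pi_k'$ are injective.

It remains to treat the case where every string has length 2. The regular part is then nonzero, since otherwise $\nu=\gamma_1+\gamma_2+\gamma_3\ge3b$. Also $M\ne M^T$, since $\mu=0$. Choose $u\notin N_1$ in the regular part. For $x=\hat u$, the maps $\pi_2'\hat v=M^Tv$ and $\pi_3'\hat v=v$ are injective on $N'$.

The map $\pi_1'$ is $\pi_1^+$ taken modulo $\xi=\pi_1^+x-\pi_1^-x$. It is injective exactly when $\pi_1^+x$ and $\pi_1^-x$ are independent modulo $\pi_1N=M^TN_1$. If there is a string, take $x=\hat u+e_2$. The two functionals are $M^Tu$ and $Mu+e_1^*$, which are independent modulo $M^TN_1$.

Finally, suppose that there are no strings, so $D=3q$, and that no $x=\hat u$ works. Put $C=M^{-T}M$, so that $N_1=\ker(C-I)$. Then $u$ and $Cu$ are dependent modulo $N_1$ for every $u$. Hence $C$ acts on $X_1/N_1$ as a scalar $\lambda$.

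If $\lambda=1$, then $\operatorname{im}(C-I)\subseteq N_1$, so $q\le2h$. This gives $4b=3q+h\le7h\le7b/2$, a contradiction.

If $\lambda\ne1$, then $X_1=N_1+\operatorname{im}(C-I)$. For $v\in N_1$, the functional $v^TM^T$ vanishes on $N_1$ because $\mu=0$. It vanishes on $\operatorname{im}(C-I)$ because $v^T(M-M^T)=0$. Hence $v=0$. So $h=0$ and $M=\lambda M^T$, which forces $\lambda=-1$. Now $3q=4b$, and Eq. (8) gives $\sigma=2q<3b$, again a contradiction. ∎

## B Proofs of Proposition 1 and Theorem 1

**Lemma 3.** *A cut lowers $Q$ by at most one.*

*Proof.* Restrict to the span of a diagonal family of size $b$. Put $c_i^s=g_i(u_i^s,u_{i+1}^s)$, and multiply $u_i^s$ by $c_{i+1}^s$. All three spaces are now $\mathbb F^b$, and all three forms are the same nondegenerate symmetric form. The cut replaces one space by $w^\perp$. There is nothing to prove if $w=0$.

If $w$ is not isotropic, use an orthogonal basis of $w^\perp$ in all three modes. If $w\ne0$ is isotropic, it lies in a hyperbolic plane $P$. An orthogonal basis of $P^\perp$ gives $b-2$ members. One more is obtained from $w$ in the cut mode and generic vectors of $P$ in the other two. ∎

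*Proof of Proposition 1.* Take a diagonal family of size $b$ in $\mathbf A^\vee$, with $c_i^s=g_i(u_i^s,u_{i+1}^s)$. Fix $i$ and write $u_i^s=A_i\eta_s$. Then $(u_{i+1}^t)^T\eta_s=c_i^s\delta_{st}$. As in Wedderburn's rank reduction, the matrix

$$A_i-\sum_{s=1}^b\frac1{c_i^s}\,u_i^s(u_{i+1}^s)^T \tag{9}$$

annihilates $\ker A_i$ and the vectors $\eta_s$, which are independent modulo $\ker A_i$. So its rank is at most $\operatorname{rank}A_i-b$. We have subtracted $b$ triangles from $\mathbf A$, and therefore $\rho\le2b+(r-3b)=r-b$.

For the converse, put $\psi(\mathbf A)=r(\mathbf A)-Q(\mathbf A^\vee)$. We claim that $\psi$ does not increase when a linear map $L$ is applied in one mode. By symmetry, let $\mathbf A'=(LA_1,A_2,A_3L^T)$. Let $\epsilon_1$ and $\epsilon_3$ be the drops in rank of the first and third matrices.

The spaces $X_2'\subseteq X_2$ and $X_3'\subseteq X_3$ of the new inverse system have codimensions at most $\epsilon_1$ and $\epsilon_3$. Also $LX_1\subseteq X_1'$. For $u\in X_1$, $v\in X_2'$ and $w\in X_3'$, the definition gives

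$$g_1'(Lu,v)=g_1(u,v),\qquad g_2'(v,w)=g_2(v,w),\qquad g_3'(w,Lu)=g_3(w,u).$$

So diagonal families in $(X_1,X_2',X_3')$ map to diagonal families in $\mathbf A'^\vee$. By Lemma 3, $Q$ drops by at most $\epsilon_1+\epsilon_3$. This proves the claim.

A sum of $a$ edges and $b$ triangles is the image, under three linear maps, of a direct sum of $a$ nonzero edges and $b$ units. That direct sum has $r=a+3b$, and its inverse system consists of $b$ units. Hence $\psi(\mathbf A)\le a+2b$. ∎

We use the following result, which holds over every field.

**Splitting theorem (Lovitz and Petrov [13]).** *Let $u_1^s\otimes u_2^s\otimes u_3^s$, $s\in I$, be a finite family of at least two nonzero tensors, and let $d_i=\dim\operatorname{span}\{u_i^s:s\in I\}$. If the span of the family has dimension at most $\sum_i(d_i-1)$, then the family can be partitioned into two nonempty parts whose spans meet only in zero.*

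*Proof of Theorem 1.* Use one rank-one tensor for each edge, and the two in Eq. (3) for each triangle. What remains of $\mathcal T$ is a sum of terms with $\mathbf 1$ in at least two factors, and has rank at most 3. This proves the upper bound.

Next we show that $\mathbf R(\mathcal T)\ge\rho$. Write any decomposition as

$$\mathcal T=\sum_{s=1}^R(\alpha_1^s\mathbf 1+u_1^s)\otimes(\alpha_2^s\mathbf 1+u_2^s)\otimes(\alpha_3^s\mathbf 1+u_3^s),$$

where each $u_i^s$ has sum zero. Comparing with Eq. (2) gives

$$\sum_su_1^s\otimes u_2^s\otimes u_3^s=0,\qquad A_i=\sum_s\alpha_{i+2}^s\,u_i^s(u_{i+1}^s)^T.$$

An index $s$ with some $u_i^s=0$ contributes a single edge to $\mathbf A$. Partition the other indices into minimal nonempty sets $I$ over which the first sum vanishes. Since $\rho$ is subadditive, it suffices to show that the contribution $\mathbf B$ of each such $I$ has $\rho(\mathbf B)\le|I|$.

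Define $d_i$ as in the splitting theorem, and let $D=d_1+d_2+d_3$. If the family indexed by $I$ could be split, each part would sum to zero, contrary to minimality. So its span has dimension at least $D-2$. The family is linearly dependent, and therefore $|I|\ge D-1$.

On the other hand, $\operatorname{rank}B_i\le\min(d_i,d_{i+1})$, so $r(\mathbf B)\le D$. If equality holds, all $d_i$ and all three ranks coincide. Then $\mathbf B^\vee$ is a nonzero regular system, so $Q(\mathbf B^\vee)\ge1$. In either case, Proposition 1 gives $\rho(\mathbf B)\le D-1\le|I|$.

Finally, each free main effect costs one more term, by the substitution method. Suppose that $f_1$ is free. Choose a functional $\ell$ with $\ell(f_1)=1$ that vanishes on $\mathbf 1$, $\operatorname{col}A_1$ and $\operatorname{row}A_3$. Contracting $\mathcal T$ with $\ell$ gives $\mathbf 1\otimes\mathbf 1$. So some term of a shortest decomposition has a first factor $a$ with $\ell(a)=1$, after scaling.

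Apply $v\mapsto v-\ell(v)a$ in the first mode. This kills that term and produces $\mathcal T-a\otimes\mathbf 1\otimes\mathbf 1$, which has the same $\mathbf A$, $f_2$ and $f_3$. Doing this for each free main effect gives $\mathbf R(\mathcal T)-\phi\ge\rho$. ∎

## C Proofs of Theorems 2 and 3

View any tensor $\mathcal U$ as a trilinear form. At a point $p=(x,y,z)$, its three contractions define a system with

$$G(a,b)=\mathcal U(a_1,b_2,z)+\mathcal U(x,a_2,b_3)+\mathcal U(b_1,y,a_3).$$

Let $K_p(\mathcal U)=G-G^T$, which is linear in $\mathcal U$. If $\mathcal U$ has rank one, then $K_p(\mathcal U)$ is the pullback of an alternating form on $\mathbb F^3$, so its rank is at most 2. By subadditivity and semicontinuity of matrix rank,

$$\operatorname{rank}K_p(\mathcal U)\le2\,\underline{\mathbf R}(\mathcal U). \tag{10}$$

*Proof of Theorem 2.* Write $\kappa=\kappa(\mathbf A)$. At $p=(\mathbf 1/n_1,\mathbf 1/n_2,\mathbf 1/n_3)$, the contractions of $\mathcal T$ are

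$$B_i=A_i+f_i\mathbf 1^T+\mathbf 1f_{i+1}^T+c\,\mathbf 1\mathbf 1^T.$$

Centering rows and columns turns $\mathbf B$ into $\mathbf A$, so $\kappa(\mathbf B)\ge\kappa$. If all $f_i$ are free, then $\mathbf B$ is, up to zero summands, the direct sum of $\mathbf A$ and a regular triple of size 2 on the planes $\langle\mathbf 1,f_i\rangle$. In that case Eq. (8) gives $\kappa(\mathbf B)\ge\kappa+2$. Both lower bounds follow from Eq. (10).

For the upper bound, we first show that $\mathbf A$ is a limit of sums of $\kappa$ triangles. Factor the block matrix of the theorem as $P^TJP$, where $P=[P_1\ P_2\ P_3]$ has $2\kappa$ rows and $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Then

$$P_i^TJP_i=0,\qquad P_i^TJP_{i+1}=A_i.$$

So the columns of each $P_i$ lie in a Lagrangian subspace. Graphs of symmetric matrices are dense among Lagrangian subspaces. After an arbitrarily small perturbation, we may therefore assume that $P_i=\binom{U_i}{H_iU_i}$, with $H_i$ symmetric and every $D_i=H_{i+1}-H_i$ invertible. The perturbed matrices are $A_i=U_i^TD_iU_{i+1}$. They need not be centered, and the rest of the argument does not require this.

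Since $D_1+D_2+D_3=0$, the invertible matrix

$$\Lambda=D_3D_2^{-1}D_1=-D_1-D_1D_2^{-1}D_1$$

is symmetric. It satisfies $D_1\Lambda^{-1}D_3=D_2$. Put $V_1=U_1$, $V_2=\Lambda^{-1}D_1U_2$ and $V_3=\Lambda^{-1}D_3U_3$. Then $A_i=V_i^T\Lambda V_{i+1}$ for all $i$. Diagonalizing $\Lambda$ by congruence gives

$$A_i=\sum_{s=1}^\kappa\lambda_s\,u_i^s(u_{i+1}^s)^T.$$

Now we apply the Coppersmith–Winograd identity. With $\bar u_i=\sum_s\lambda_su_i^s$, the tensor

$$\varepsilon^{-2}\sum_{s=1}^\kappa\lambda_s\bigotimes_{i=1}^3(\mathbf 1+\varepsilon u_i^s)-\varepsilon^{-3}\bigotimes_{i=1}^3(\mathbf 1+\varepsilon^2\bar u_i-\varepsilon^3f_i)+\Big(\varepsilon^{-3}-\varepsilon^{-2}\sum_s\lambda_s+c\Big)\mathbf 1\otimes\mathbf 1\otimes\mathbf 1$$

has rank at most $\kappa+2$. It tends to the right side of Eq. (2) as $\varepsilon\to0$. The tensors of border rank at most $\kappa+2$ form a closed set, so we may undo the perturbation. ∎

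*Proof of Theorem 3.* After a change of bases, $\mathcal T=\mathcal T_q$ is a pairwise interaction tensor with $\kappa(\mathbf A)\le3q/2$. So the upper bound follows from Theorem 2. For the lower bound, it suffices to work over $\mathbb C$. Suppose that $\underline{\mathbf R}(\mathcal T)\le R=3q/2+1$.

*The limiting span.* We may write $\mathcal T$ as a limit of sums of $R$ linearly independent rank-one tensors. Along a subsequence, their spans converge to an $R$-dimensional space $\mathcal E$ containing $\mathcal T$. We will show that $\mathcal E=\mathbb C\mathcal T$, a contradiction.

Let $\Pi(\mathcal U)$ denote the polynomial map $p\mapsto K_p(\mathcal U)^{\wedge R}$. A rank-one tensor $\mathcal U_s$ has $K_p(\mathcal U_s)^{\wedge2}=0$, and therefore

$$\Pi\Big(\sum_{s=1}^R\lambda_s\mathcal U_s\Big)=\lambda_1\cdots\lambda_R\ \Pi\Big(\sum_{s=1}^R\mathcal U_s\Big).$$

So any two values of $\Pi$ on one of the spans are linearly dependent. This property passes to the limit $\mathcal E$.

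*The form $K_p(\mathcal T)$.* Let $p=(x,y,z)$ with $x_0=y_0=z_0=1$. Let $Y$ be the $3q$-dimensional space of vectors $(a_1,a_2,a_3)$ whose three zeroth coordinates vanish. On $Y$, we have $K_p(\mathcal T)(a,b)=\sum_{i\ne k}\omega(a_i,b_k)$, which is nondegenerate. The vectors

$$p,\qquad v=(y+z,\ y-z,\ z-y),\qquad w=(x-z,\ z+x,\ z-x)$$

span a complement of $Y$. The vector $p$ lies in the kernel of every $K_p(\mathcal U)$, by direct cancellation. For $b\in Y$, the terms of $K_p(\mathcal T)(v,b)$ that involve $b_1$, $b_2$ and $b_3$ are, respectively,

$$\begin{aligned}\mathcal T(b_1,y,z-y)-\mathcal T(b_1,y-z,z)&=0,\\ \mathcal T(y+z,b_2,z)-\mathcal T(x,b_2,z-y)&=\omega(y-z,b_2)-\omega(y-z,b_2)=0,\\ \mathcal T(x,y-z,b_3)-\mathcal T(y+z,y,b_3)&=\omega(y-z,b_3)-\omega(y-z,b_3)=0.\end{aligned}$$

Thus $v$ is orthogonal to $Y$. By cyclic symmetry, so is $w$. For any $\mathcal U$,

$$\begin{aligned}K_p(\mathcal U)(v,w)={}&\mathcal U(y+z,z+x,z)+\mathcal U(x,y-z,z-x)+\mathcal U(x-z,y,z-y)\\&-\mathcal U(x-z,y-z,z)-\mathcal U(x,z+x,z-y)-\mathcal U(y+z,y,z-x).\end{aligned} \tag{11}$$

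If $\mathcal U$ is alternating, this equals $(-1+1+1-1-1-1)\,\mathcal U(p)=-2\,\mathcal U(p)$.

The tensor $\mathcal T$ is alternating. So $K_p(\mathcal T)$ has rank $2R$ when $\mathcal T(p)\ne0$. When $\mathcal T(p)=0$, it has rank $2R-2$ and kernel $\langle p,v,w\rangle$. In particular $\Pi(\mathcal T)\neq0$, and hence $\Pi(\mathcal E)\subseteq\mathbb C\,\Pi(\mathcal T)$.

*The constraint on $\mathcal E$.* Let $\mathcal U\in\mathcal E$ and $\mathcal T(p)=0$. Then $K_p(\mathcal T+\varepsilon\mathcal U)^{\wedge R}=0$ for all $\varepsilon$. The linear term gives $K_p(\mathcal T)^{\wedge(R-1)}\wedge K_p(\mathcal U)=0$. Evaluating on a basis of $Y$ together with $v,w$, we obtain

$$\mathcal T(p)=0\ \Longrightarrow\ K_p(\mathcal U)(v,w)=0. \tag{12}$$

Take $z=y$, so that $\mathcal T(p)=0$. Eqs. (11) and (12) give $\mathcal U(y,x,y)+\mathcal U(y,y,x)=0$. By homogeneity and continuity, this holds for all $x,y$.

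Since $\mathcal T$ is cyclically invariant, the same argument applies to the cyclic shifts of $\mathcal E$. So any two of $\mathcal U(x,y,y)$, $\mathcal U(y,x,y)$ and $\mathcal U(y,y,x)$ sum to zero. All three vanish, and $\mathcal U$ is alternating.

Now Eq. (12) says that, on the chart $x_0=y_0=z_0=1$, the polynomial $\mathcal U$ vanishes wherever $\mathcal T$ does. On this chart, $\mathcal T=\omega(y-x,z-x)$ is a quadratic form of rank $2q\ge4$, so it is irreducible and divides $\mathcal U$. It has degree one in each of $x,y,z$, while $\mathcal U$ has degree at most one in each. The quotient is therefore constant, and $\mathcal E=\mathbb C\mathcal T$. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* Send $a_0,b_0,c_0$ to $\mathbf 1$, and the other basis vectors to bases of the sum-zero spaces. Then $\mathrm{CW}_M$ has three free main effects, and its interaction triple is $(M,I,I)$ up to zero summands. The inverse system is $(M^{-T},I,I)$.

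Since $M^TM^{-T}M=M$, the matrices $M^{-T}$ and $M$ are congruent, so they have the same $m_+,m_-,m_0$. Substituting Eq. (8) into Theorems 1 and 2 gives the formulas. For Table 1, a generic $M$ has $m_-=2\lfloor q/2\rfloor$, $m_+=q$ and $m_-+m_0=q$. ∎

*Proof of Corollary 2.* In bases of the sum-zero spaces, the $A_i$ are arbitrary $q\times q$ matrices. A generic triple is equivalent to $(M,I,I)$ with $M=A_1A_2^{-T}A_3$ generic. This gives the stated values of $\rho$ and $\kappa(\mathbf A)$.

For even $q$, the pairwise interaction tensors of complex border rank at most $3q/2+1$ form a Zariski-closed set, which is proper by Theorem 3. Together with Theorem 2, this proves part 1.

For part 2, let $r=r(\mathbf A)$, and let all other invariants refer to $\mathbf A^\vee$. The form $g_k$ is a restriction of a nondegenerate pairing of size $\operatorname{rank}A_k$. Also $\dim X_k\ge\operatorname{rank}A_{k-1}+\operatorname{rank}A_k-q$. Therefore

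$$\gamma_k\ge\dim X_k+\dim X_{k+1}-\operatorname{rank}A_k\ge r-2q.$$

The quantities $r-\sigma/3$, $r-\tau/3$ and $r-\nu_k/2$ are additive. We decompose $\mathbf A$ by Lemma 1 and show that each is at most $7j/9$ on a summand of total dimension $j$.

- A regular summand has $r=j$ and a regular inverse system of the same size. Eq. (8) gives $\sigma,\tau\ge2j/3$ and $\nu_k\ge j/2$.
- A string of length one contributes zero.
- A string of length $j\ge2$ has $r=j-1$. Its inverse system is the string on its $j-2$ interior vectors. Hence $\sigma,\tau,2\nu_k\ge j-3$, and all three quantities are at most $3j/4$.

The total dimension is $3q$, so Propositions 1 and 2 give $\rho\le\lceil7q/3\rceil$. For even $q$, the triple $(M,I,I)$ with $M$ skew-symmetric attains this bound. For odd $q$, padding the example of size $q-1$ with zeros comes within a constant of it. ∎
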